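# Bilinearized Primal-Dual Methods and the Parallel Complexity of Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive rounds of gradient queries are needed to solve a smooth convex-concave saddle point problem (SPP) with a general nonlinear coupling in dimension $d$. Sequential methods pay a cost proportional to the cross Lipschitz constant $L_{xy}$. We show that randomized parallel queries replace this constant by
$$\min\{L_{xy},\ \sqrt{L_{xx}L_{yy}}\,\log d\},$$
where $L_{xx}$ and $L_{yy}$ are the smoothness constants of the two blocks. The reason is that every coupling has a bilinear model whose error does not involve $L_{xy}$, and one round of random finite differences finds it. We build an accelerated primal-dual method on these models. When $L_{xy}\ge\sqrt{L_{xx}L_{yy}}$, in high dimension and at high accuracy, its number of rounds is optimal up to an absolute constant. This holds for convex-concave, convex-strongly-concave and strongly-convex-strongly-concave problems. In the same regime, deterministic methods gain nothing from polynomially many parallel queries. As a consequence, randomized and deterministic round complexities differ exponentially.

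## 1 Introduction

Saddle point problems describe constrained, robust and adversarial optimization in a common form. We consider
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\phi(x,y)-g(y),\tag{1}$$
where $f$ and $g$ are convex with moduli $\mu_f,\mu_g\ge0$, and the coupling $\phi$ is smooth and convex-concave.

For bilinear $\phi$, smoothing and primal-dual (PD) methods attain optimal rates (Nesterov, 2005; Chambolle & Pock, 2011; Chen et al., 2014). A nonlinear $\phi$ has to be approximated, and the usual approximation is linear. Khalafi & Boob (2023) examined the price of linearization when $\mu_f=0<\mu_g$. Their accelerated linearized PD (ALPD) method has a term $L_{xx}/\epsilon$ in its complexity. Their Inexact ALPD method avoids linearizing $\phi(\cdot,y)$ in the outer loop and needs $\tilde O(\epsilon^{-3/4})$ gradients.

Even when $\phi(\cdot,y)$ is treated exactly, a term $L_{xy}/\sqrt{\mu_g\epsilon}$ remains. It is the price of linearizing the interaction between $x$ and $y$, and sequential methods cannot avoid it (Ouyang & Xu, 2021; Zhang et al., 2022).

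The hard instances behind this term are quadratic, so one batch of $d+1$ gradients solves them. The same is true of the classical hard instances for smooth minimization. There, however, one can modify the instances so that polynomially many parallel queries give essentially no speedup in high dimension (Woodworth et al., 2018; Diakonikolas & Guzmán, 2019). We ask whether a nonlinear coupling can likewise force a long sequence of rounds through a large $L_{xy}$. It can do so only up to a threshold, which we determine. Table 1 compares our results with earlier ones.

1. We prove that a coupling on arbitrary compact convex sets has, at every point, a bilinear model whose error depends only on $L_{xx}$, $L_{yy}$ and a logarithm. One round of $\tilde O(\min\{\dim x,\dim y\})$ random gradient queries finds it (Theorem 3.4).

2. We use these models in an Accelerated Bilinearized PD (ABPD) method. Its number of rounds does not depend on $L_{xy}$, which may be infinite (Theorem 5.3).

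3. We prove a matching lower bound for randomized methods with up to $\exp(\Omega(\sqrt d))$ queries per round. In particular, the factor $\log d$ is necessary (Theorem 6.1 and Corollary 6.3).

4. We prove that deterministic parallel methods must pay for $L_{xy}$ in full (Theorem 6.2). On one class of smooth SPPs, randomized methods need $\Theta(\log d)$ rounds, while deterministic methods with polynomially many queries per round need $\Omega((d/\log d)^{1/4})$ (Corollary 6.4).

**Table 1.** Rounds for a general coupling with $\mu_f=0<\mu_g<L_{yy}$ and $L_{xy}\ge\sqrt{L_{xx}L_{yy}}$, for unit diameters, small $\epsilon$ and large $d$. The bounds in the third row follow after rescaling and regularization.

| | Queries per round | Rounds |
|---|---|---|
| ALPD (Khalafi & Boob, 2023) | 1 | $O\big(\frac{L_{xx}}{\epsilon}+\sqrt{\frac{L_{yy}}{\epsilon}}+\frac{L_{xy}}{\sqrt{\mu_g\epsilon}}\big)$ |
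| Inexact ALPD (Khalafi & Boob, 2023) | 1 | $\tilde O(\epsilon^{-3/4})$ |
| Lin et al. (2020); Kovalev & Gasnikov (2022); Podlipnova et al. (2026) | 1 | $\tilde O\big(\frac{L_{xy}}{\sqrt{\mu_g\epsilon}}\big)$ |
| This paper, deterministic methods | $\mathrm{poly}(d)$ | $\Theta\big(\frac{L_{xy}}{\sqrt{\mu_g\epsilon}}\big)$ |
| This paper, randomized methods | $\tilde O(d)$ to $e^{\Omega(\sqrt d)}$ | $\Theta\Big(\frac{\min\{L_{xy},\,\sqrt{L_{xx}L_{yy}}\log d\}}{\sqrt{\mu_g\epsilon}}\Big)$ |

### 1.1 Related works

**Nonlinear coupling:** Nemirovski (2004) and Hamedani & Aybat (2021) obtain $O(1/\epsilon)$ bounds for general couplings. Accelerated bounds under strong concavity appear in Lin et al. (2020), Wang & Li (2020), Kovalev & Gasnikov (2022) and Lan & Li (2023). Podlipnova et al. (2026) determine the sequential complexity of strongly-convex-strongly-concave problems for all values of the block constants, including for randomized methods. In the regime of Table 1, it is linear in $L_{xy}$.

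**Semi-linear coupling:** If $\phi(x,y)=\langle y,c(x)\rangle$, the Jacobian of $c$ gives an explicit bilinear model. Nesterov (2004, Section 2.3) and Zhang & Lan (2022) use it to obtain $O(1/\sqrt\epsilon)$ Jacobian evaluations, regardless of the norm of the Jacobian. These are the closest earlier upper bounds, and they rely on linearity in $y$.

**Parallel complexity:** The model is due to Nemirovski (1994). See Woodworth et al. (2018), Diakonikolas & Guzmán (2019) and Bubeck et al. (2019) for convex minimization. Our lower bounds start from a bilinear chain of the kind used by Ouyang & Xu (2021) and Zhang et al. (2022). The randomized bound uses random rotations and flat regions, as in Woodworth & Srebro (2016). Podlipnova et al. (2026) also use nonlinear links in a chain, for a sequential bound at small $L_{xy}$.

**Rigidity:** The symmetric part of the Jacobian of $(\nabla_x\phi,-\nabla_y\phi)$ does not involve $\nabla^2_{xy}\phi$. Theorem 3.4 is therefore a relative of the principle that a map with small strain is close to a rigid motion (John, 1961). Logarithmic dependence on dimension in related approximation problems appears in Brudnyi & Kalton (2000) and Kalton (2003). Dyadic arguments like Lemma 3.2 go back to Hyers (1941).

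**Acceleration:** Our inner loop is a Newton-type extragradient step (Monteiro & Svaiter, 2012). Our outer loop is a contracting proximal method (Doikov & Nesterov, 2020). Following Lan & Li (2023), the inner loop returns both an average and a last iterate, which saves a logarithmic factor.

## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. We put $z=(x,y)$ and $Z=X\times Y$, and use the same convention for decorated variables. The constant $C$ and all constants hidden in $O,\Omega,\Theta$ are absolute unless stated otherwise.

**Problem setting.** The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex, with diameters $D_X,D_Y>0$, and $d=n+m$. The functions $f$ and $g$ are continuous. The coupling $\phi$ is continuously differentiable, convex in $x$ and concave in $y$. We write $F=(\nabla_x\phi,-\nabla_y\phi)$ and $h(z)=f(x)+g(y)$.

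**Definition 2.1.** Let $Q(\bar z,z)=\mathcal L(\bar x,y)-\mathcal L(x,\bar y)$ and $\operatorname{Gap}(\bar z)=\max_{z\in Z}Q(\bar z,z)$. A point $\bar z\in Z$ is an *$\epsilon$-solution* if $\operatorname{Gap}(\bar z)\le\epsilon$.

**Assumption 2.2.** On $Z$, the map $\nabla_x\phi$ is $L_{xx}$-Lipschitz in $x$. The map $\nabla_y\phi$ is $L_{yy}$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$. We allow $L_{xy}=\infty$.

**Definition 2.3.** A *query* at $z\in Z$ returns $\phi(z)$ and $\nabla\phi(z)$. A method of *width* $W$ submits at most $W$ queries per *round*, chosen from the answers of earlier rounds. It knows $X,Y,f,g$ and the constants. Computation between rounds is not charged.

If $f$ and $g$ are smooth black boxes, we move everything except their known quadratic parts into $\phi$. This adds at most their smoothness constants to $L_{xx}$ and $L_{yy}$.

To treat all convexity regimes together, set $\bar\mu_f=\mu_f+\epsilon/D_X^2$ and $\bar\mu_g=\mu_g+\epsilon/D_Y^2$, and define
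$$\kappa_x=\frac{L_{xx}}{\bar\mu_f},\qquad \kappa_y=\frac{L_{yy}}{\bar\mu_g},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\bar\mu_f\bar\mu_g}},\qquad \chi=\frac{L_{xy}}{\sqrt{L_{xx}L_{yy}}}.\tag{2}$$
**We assume throughout that $\kappa_x\ge\kappa_y\ge1$.** For upper bounds, this can be arranged by enlarging $L_{xx},L_{yy}$ and exchanging the players.

Put $\Xi_f=1+\mu_fD_X^2/\epsilon$ and $\lambda_f=\log(2\Xi_f)$. Define $\Xi_g$ and $\lambda_g$ in the same way, and let
$$\lambda=\min\{\lambda_f,\lambda_g\},\qquad \mathcal K=\sqrt{\kappa_x\kappa_y}\,\lambda_f+\kappa_y\lambda_g.\tag{3}$$
Finally, let
$$\|z\|_L^2=L_{xx}\|x\|^2+L_{yy}\|y\|^2,\qquad R^2=L_{xx}D_X^2+L_{yy}D_Y^2,$$
$$\Gamma=R^2/\epsilon=\kappa_x\Xi_f+\kappa_y\Xi_g\ge2 .$$

## 3 Technical overview - Bilinear models

A function is *biaffine* if it is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$.

**Definition 3.1.** A biaffine function $\ell$ is a *$(\Lambda,\delta)$-model* of $\phi$ at $z\in Z$ if
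$$|\phi(z')-\ell(z')|\le\tfrac\Lambda2\|z'-z\|_L^2+\delta\qquad\text{for all }z'\in Z.$$

The interaction between the blocks is measured by the mixed difference
$$\Delta_z(u,v)=\phi(x+u,y+v)-\phi(x+u,y)-\phi(x,y+v)+\phi(x,y).$$
For a matrix $B$, define $\ell_{z,B}(z+(u,v))=\phi(z)+\langle\nabla\phi(z),(u,v)\rangle+u^\top Bv$. Applying block smoothness to $\phi(x+u,y)$ and $\phi(x,y+v)$ gives
$$\big|(\phi-\ell_{z,B})(z+(u,v))\big|\le\tfrac12\|(u,v)\|_L^2+\big|\Delta_z(u,v)-u^\top Bv\big|.\tag{4}$$
Since $|\Delta_z(u,v)|\le L_{xy}\|u\|\|v\|$, the linearization $\ell_{z,0}$ is a $(1+\chi,0)$-model. This is how $L_{xy}$ enters the complexity of linearized methods.

The mixed difference can be large, but after normalization it changes little from one scale to the next. The results of this section are proved in Appendix A.

**Lemma 3.2.** If $z$ and $z+(u,v)$ lie in $Z$, then for every integer $k\ge0$,
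$$\big|\Delta_z(u,v)-4^k\Delta_z(2^{-k}u,2^{-k}v)\big|\le\tfrac k2\|(u,v)\|_L^2.$$

A matrix that describes $\phi$ at a tiny scale therefore describes it on all of $Z$, with a logarithmic loss.

**Proposition 3.3.** Suppose that $\phi$ is $C^2$ and that $H=\nabla^2_{xy}\phi$ satisfies $\|H(z)-H(z')\|\le\rho\sqrt{L_{xx}L_{yy}}\,\|z-z'\|_L$ on $Z$. Then $\ell_{z,H(z)}$ is a $(2+\lceil\log_2(1+\rho R)\rceil,\,0)$-model at $z$.

To remove the hypothesis on $H$, we smooth $\phi$ in the analysis. Every third derivative contains two derivatives in the same block. Hence the smoothed function has a constant $\rho$ that does not depend on $L_{xy}$.

We then estimate $B$ by least squares from central differences around a point $z^\circ$ near $z$, along independent uniformly random unit vectors $v_i$:
$$p_i=\frac{\nabla_x\phi(x^\circ,y^\circ+rv_i)-\nabla_x\phi(x^\circ,y^\circ-rv_i)}{2r},\qquad \hat B=\Big(\sum_ip_iv_i^\top\Big)\Big(\sum_iv_iv_i^\top\Big)^{-1}.\tag{5}$$
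Least squares reproduces the bilinear part exactly, however large it is. Randomness keeps the remaining errors from aligning.

**Theorem 3.4.** Let $0<\delta\le R^2$ and $p\in(0,1)$. There is $\Lambda=O(\log(dR^2/\delta))$ such that the following hold.

(a) For every $z\in Z$, one round of $O(\min\{n,m\}\log(d/p))$ random queries yields a $(\Lambda,\delta)$-model at $z$ with probability at least $1-p$.

(b) Suppose that the assumptions on $\phi$ hold on all of $\mathbb R^d$ and that queries are allowed anywhere. Then one such round yields a matrix $\hat B$ for which, with probability at least $1-p$, the function $\ell_{z,\hat B}$ is a $(\Lambda,\delta)$-model at $z$ simultaneously for all $z\in Z$.

Part (a) involves no bound on $L_{xy}$, on the size of $\phi$, or on the inradii of $X$ and $Y$.

## 4 The BPD method for general $\phi$

The Bilinearized PD (BPD) method takes a proximal step on the model and corrects it with one true gradient.

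> **Algorithm 1** Bilinearized PD (BPD) method
>
> 1. **Input** $z_1\in Z$ and parameters $\Lambda,\delta,\nu,T$. Set $q=1+\nu/(2\Lambda)$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; Obtain a $(\Lambda,\delta)$-model $\ell_t$ of $\phi$ at $z_t$.
> 4. &emsp; $w_t\leftarrow$ the saddle point on $Z$ of $f(x)+\ell_t(x,y)-g(y)+\frac\Lambda2\big(L_{xx}\|x-x_t\|^2-L_{yy}\|y-y_t\|^2\big)$
> 5. &emsp; $z_{t+1}\leftarrow\arg\min_{z\in Z}\ \langle F(w_t),z\rangle+h(z)+\Lambda\|z-z_t\|_L^2$
> 6. **return** $\hat z=\sum_{t=1}^Tq^{t-1}w_t\big/\sum_{t=1}^Tq^{t-1}$ and $z_{T+1}$

Line 4 is a bilinear SPP with known data. Its arithmetic cost depends on the norm of the model's matrix, but it uses no queries. Each iteration therefore takes two rounds. The following lemma is proved in Appendix B.

**Lemma 4.1.** Let $\Lambda\ge2$, $0<\nu\le1$, $\mu_f\ge\nu L_{xx}$ and $\mu_g\ge2\nu L_{yy}$. Put $\tau=1/(q^T-1)$. Then for all $z\in Z$,
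$$Q(\hat z,z)+\tfrac{\nu L_{yy}}4\|y-\hat y\|^2\le\tfrac\nu2\Big[\tau\|z-z_1\|_L^2-(1+\tau)\|z-z_{T+1}\|_L^2\Big]+2\delta.\tag{6}$$

## 5 The Accelerated BPD method for general $\phi$

The rate in Lemma 4.1 is set by the worse-conditioned block. We accelerate it by solving subproblems in which the two blocks are equally well conditioned. The results of this section are proved in Appendix C.

Assume first that $0<\mu_g\le L_{yy}$. Fix $\Lambda\ge2$ and set
$$\nu=\frac{\mu_g}{2L_{yy}},\qquad T=\lceil8\Lambda/\nu\rceil.$$
Then $q^T\ge5$, so $\tau\le1/4$. Given $\pi_0>0$ and weights $a_k>0$, put $A_0=0$ and
$$A_k=A_{k-1}+a_k,\qquad \pi_k=\pi_0+A_k\mu_f,\qquad \sigma_k=\frac{\pi_k}{1+\tau}.$$
The $k$th subproblem has the data
$$f_k(x)=a_kf(x)+\tfrac{\sigma_k-a_k\mu_f}2\|x-x_k\|^2,\qquad \phi_k(x,y)=A_k\phi(P_kx,y),\qquad g_k=A_kg,\tag{7}$$
where $P_kx=(A_{k-1}\bar x_k+a_kx)/A_k\in X$. As its model at $(x,y)$ we use $A_k\ell(P_k\,\cdot,\cdot)$, where $\ell$ is a $(\Lambda,\delta)$-model of $\phi$ at $(P_kx,y)$.

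> **Algorithm 2** Accelerated Bilinearized PD (ABPD) method
>
> 1. **Initialize** $\bar z_1=z_1\in Z$.
> 2. **for** $k=1,\dots,K$ **do**
> 3. &emsp; $(\hat z_k,z_{k+1})\leftarrow$ the output of Algorithm 1 on (7), started at $z_k$, with block constants $(\sigma_k/\nu,\ A_kL_{yy})$ and parameters $\Lambda,A_k\delta,\nu,T$
> 4. &emsp; $\bar z_{k+1}\leftarrow(A_{k-1}\bar z_k+a_k\hat z_k)/A_k$
> 5. **return** $\bar z_{K+1}$

**Theorem 5.1.** Suppose that the weights satisfy the step-size conditions
$$a_k\mu_f\le\sigma_k,\qquad \nu L_{xx}a_k^2\le\sigma_kA_k\qquad(k\ge1),\qquad\qquad a_k\le A_{k-1}\qquad(k\ge2).\tag{8}$$
Then
$$\operatorname{Gap}(\bar z_{K+1})\le\frac{\pi_0D_X^2}{2A_K}+\frac{a_1\mu_gD_Y^2}{8A_K}+2K\delta.$$

### 5.1 Step-size policy for the ABPD method

Now let $\mu_f,\mu_g\ge0$ be arbitrary. We run Algorithm 2 with $g$ replaced by $g+\frac{\epsilon}{2D_Y^2}\|\cdot-y_1\|^2$. This function has modulus $\bar\mu_g$, so $\nu=1/(2\kappa_y)$. We take
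$$\pi_0=\frac{\epsilon}{D_X^2},\qquad a_1=\min\Big\{\frac1{\Xi_g},\frac{\kappa_y}{\kappa_x\Xi_f}\Big\},\qquad a_k=\min\Big\{A_{k-1},\sqrt{\frac{\kappa_y\pi_{k-1}A_{k-1}}{L_{xx}}}\Big\}\quad(k\ge2).\tag{9}$$
Let $K$ be the first index with $A_K\ge4$, and set $\delta=\epsilon/(8K)$. Neither $K$ nor $\delta$ depends on $\Lambda$.

**Proposition 5.2.** With this policy, Algorithm 2 returns an $\epsilon$-solution of the original problem. It performs $K=O(\mathcal K/\kappa_y)$ outer iterations and $KT=O(\Lambda\mathcal K)$ inner iterations in total.

### 5.2 Complexity analysis of the ABPD method

Each way of producing models now gives a complexity bound.

**Theorem 5.3.** Let $p\in(0,1)$. The ABPD method finds an $\epsilon$-solution at the following costs.

(a) *Random models.* It succeeds with probability at least $1-p$, using width $O(\min\{n,m\}\log(d\Gamma/p))$ and
$$O\big(\mathcal K\log(d\Gamma)\big)\ \text{ rounds.}$$

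(b) *Linear models.* It is deterministic, has width one, and uses $O((1+\chi)\mathcal K)$ rounds.

(c) *One matrix.* In the setting of Theorem 3.4(b), it succeeds with probability at least $1-p$ using a total of $O\big(\min\{n,m\}\log(d/p)+\mathcal K\log(d\Gamma)\big)$ queries.

(d) *Mixed Hessians.* In the setting of Proposition 3.3, it is deterministic and uses $O(\mathcal K\log(2+\rho R))$ queries and evaluations of $\nabla^2_{xy}\phi$.

Parts (a), (c) and (d) do not depend on $L_{xy}$. Part (c) also applies to sequential methods: for a globally defined coupling, an arbitrarily large $L_{xy}$ costs only the queries needed to estimate one matrix, together with a logarithmic factor.

## 6 Lower bounds for general $\phi$

In this section $m=n$, the sets $X$ and $Y$ are balls centered at the origin, $f=\frac{\mu_f}2\|\cdot\|^2$ and $g=\frac{\mu_g}2\|\cdot\|^2$. We fix all the constants, with $\kappa_{xy}\ge48$. A method must find an $\epsilon$-solution, within a fixed number of rounds, for every convex-concave $\phi$ satisfying Assumption 2.2. The proofs are in Appendix D.

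**Theorem 6.1.** Let $n\ge\Gamma^C$. Every randomized method of width at most $e^{\sqrt n}$ that succeeds with probability at least $1/2$ needs
$$\Omega\Big(\lambda\min\big\{\kappa_{xy},\ \sqrt{\kappa_x\kappa_y}\,\log n\big\}\Big)\ \text{ rounds.}$$

The proof switches off each link of a bilinear chain near the origin. This requires curvature in $x$ and in $y$. Spreading the switch over $\Theta(\log n)$ scales divides the required curvature by $\log n$, which matches the loss in Lemma 3.2.

**Theorem 6.2.** Let $n\ge C(\Gamma\kappa_{xy})^4\log(\Gamma\kappa_{xy}W)$. Every deterministic method of width $W$ needs $\Omega(\lambda\kappa_{xy})$ rounds.

Here the adversary chooses each link after seeing the queries. It then cancels the link at those queries by a function with very small curvature.

**Corollary 6.3.** Suppose that $L_{xy}\ge\sqrt{L_{xx}L_{yy}}$ and $\mathcal K\le3\lambda\sqrt{\kappa_x\kappa_y}$. For $n\ge\Gamma^C$ and every width between $Cn\log n$ and $e^{\sqrt n}$, the optimal number of rounds for randomized methods is
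$$\Theta\left(\frac{\min\{L_{xy},\ \sqrt{L_{xx}L_{yy}}\,\log d\}}{\sqrt{\bar\mu_f\bar\mu_g}}\ \lambda\right).$$
In the dimensions of Theorem 6.2, the optimal number for deterministic methods is $\Theta\big(\lambda L_{xy}/\sqrt{\bar\mu_f\bar\mu_g}\big)$.

This follows from Theorem 5.3(a,b) and the two lower bounds, since $\chi\sqrt{\kappa_x\kappa_y}=\kappa_{xy}$. By (3), the condition on $\mathcal K$ always holds when $\mu_f=\mu_g=0$. In the other regimes it holds for all sufficiently small $\epsilon$. As $\epsilon\to0$, the factor $\lambda/\sqrt{\bar\mu_f\bar\mu_g}$ has the following order.

| Regime | $\lambda/\sqrt{\bar\mu_f\bar\mu_g}$ |
|---|---|
| $\mu_f=\mu_g=0$ | $D_XD_Y/\epsilon$ |
| $\mu_f=0<\mu_g$ | $D_X/\sqrt{\mu_g\epsilon}$ |
| $\mu_f,\mu_g>0$ | $\log(1/\epsilon)/\sqrt{\mu_f\mu_g}$ |

Specializing the constants gives the separation.

**Corollary 6.4.** Let $\mu_f=\mu_g=0$ and $L_{xx}=L_{yy}=D_X=D_Y=\epsilon=1$. Fix $b\ge2$ and let $L_{xy}=c_b(n/\log n)^{1/4}$ for a sufficiently small $c_b>0$. For large $n$ and width $n^b$, the optimal number of rounds is $\Theta(\log n)$ for randomized methods and $\Theta_b\big((n/\log n)^{1/4}\big)$ for deterministic methods.

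## 7 Conclusion

A smooth coupling is bilinear up to an error governed by its two block constants and a logarithm. Randomized parallel methods can use this structure to cap the cost of $L_{xy}$ at $\sqrt{L_{xx}L_{yy}}\log d$, and this cap is sharp. Deterministic methods of polynomial width cannot use it.

Our bounds concern queries and rounds rather than arithmetic work. We do not determine the parallel complexity for $L_{xy}<\sqrt{L_{xx}L_{yy}}$, and we do not claim sharpness when $L_{xx}<\bar\mu_f$ or $L_{yy}<\bar\mu_g$.

## References

- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Brudnyi, Y. and Kalton, N. Polynomial approximation on convex subsets of $\mathbb R^n$. *Constr. Approx.*, 2000.
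- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
- Chen, Y., Lan, G., and Ouyang, Y. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 2014.
- Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- Doikov, N. and Nesterov, Y. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- Hamedani, E. Y. and Aybat, N. S. A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM J. Optim.*, 2021.
- Hyers, D. H. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci.*, 1941.
- John, F. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
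- Kalton, N. A remark on quasi-isometries. *Proc. Amer. Math. Soc.*, 2003.
- Khalafi, M. and Boob, D. Accelerated primal-dual methods for convex-strongly-concave saddle point problems. *ICML*, 2023. arXiv:2209.04604.
- Kovalev, D. and Gasnikov, A. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- Lan, G. and Li, Y. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814, 2023.
- Lin, T., Jin, C., and Jordan, M. I. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
- Monteiro, R. D. C. and Svaiter, B. F. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 2012.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
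- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Ouyang, Y. and Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- Podlipnova, I., Dorofeev, I., Dorn, Y., Nguyen, N. T., Fomin, I., and Gasnikov, A. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wang, Y. and Li, J. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
- Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
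- Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- Zhang, J., Hong, M., and Zhang, S. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
- Zhang, Z. and Lan, G. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.

# Appendix

## A Analysis of bilinear models

We rescale $x$ and $y$ so that $L_{xx}=L_{yy}=1$. Then $\|\cdot\|_L=\|\cdot\|$ and $R=\operatorname{diam}Z$. Inequality (4) and all proofs in this appendix use only the following consequence of the assumptions.

**(S)** The functions $\phi(\cdot,y)$, $\ \frac12\|\cdot\|^2-\phi(\cdot,y)$, $\ -\phi(x,\cdot)$ and $\ \frac12\|\cdot\|^2+\phi(x,\cdot)$ are convex.

### A.1 Proof of Lemma 3.2

By (S), for every $y'\in Y$,
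$$0\le\phi(x+u,y')-2\phi(x+u/2,y')+\phi(x,y')\le\|u\|^2/4.$$
Subtracting the cases $y'=y+v$ and $y'=y$ gives $|\Delta_z(u,v)-2\Delta_z(u/2,v)|\le\|u\|^2/4$. In the same way, $|\Delta_z(u/2,v)-2\Delta_z(u/2,v/2)|\le\|v\|^2/4$. Therefore
$$|\Delta_z(u,v)-4\Delta_z(u/2,v/2)|\le\tfrac12\|(u,v)\|^2.$$
Apply this to $2^{-j}(u,v)$, multiply by $4^j$, and sum over $j=0,\dots,k-1$. ∎

### A.2 Proof of Proposition 3.3

Let $k=\lceil\log_2(1+\rho R)\rceil$. We have
$$4^k\Delta_z(2^{-k}u,2^{-k}v)=\int_0^1\!\!\int_0^1u^\top H(x+2^{-k}su,\ y+2^{-k}tv)\,v\,ds\,dt.$$
This differs from $u^\top H(z)v$ by at most $2^{-k}\rho R\|u\|\|v\|\le\frac12\|(u,v)\|^2$. By Lemma 3.2 and (4), the model error is at most $\frac{k+2}2\|(u,v)\|^2$. ∎

### A.3 The estimator on a ball

We use two standard facts.

*Poincaré inequality.* If $v$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and $G$ is $b$-Lipschitz, then $\operatorname{Var}G(v)\le b^2/(m-1)$.

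*Matrix Chernoff bounds* (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb ES$. Then
$$\mathbb P\{\lambda_{\min}(S)\le\mu_-/2\}\le ke^{-\mu_-/(8b)},\qquad \mathbb P\{\|S\|\ge t\}\le k2^{-t/b}\quad\text{for }t\ge6\mu_+.$$

Write $\mathcal B(r)=\{z:\|x\|\le r,\ \|y\|\le r\}$.

**Lemma A.1.** Suppose that (S) holds on $\mathcal B(3r)$. Let $0<s\le r/\sqrt d$ and $\Lambda_0=2+\lceil\log_2(1+9dr/s)\rceil$. Form $\hat B$ by (5), with $z^\circ=0$ and $N=\lceil8m\log(d/p)\rceil$ directions. With probability at least $1-p$,
$$|\Delta_z(u,v)-u^\top\hat Bv|\le31\Lambda_0\|u\|\|v\|+2s^2\qquad\text{whenever }z,\ z+(u,v)\in\mathcal B(r).$$

*Proof.* **Step 1: smoothing.** Fix an even smooth probability density $\varphi$ supported in $[-1,1]$ with $\int|\varphi'|\le2$. Let $\xi=(\xi_x,\xi_y)\in\mathbb R^d$ have independent coordinates, each equal to $s/\sqrt d$ times a variable with density $\varphi$. Then $\|\xi\|\le s$.

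On $\mathcal B(2r)$, put $\psi(z)=\mathbb E\phi(z+\xi)$. This function is smooth and satisfies (S). By (S), averaging over $\xi_x$ raises values by at most $s^2/2$, and averaging over $\xi_y$ lowers them by at most $s^2/2$. Hence
$$|\psi-\phi|\le s^2/2\quad\text{on }\mathcal B(2r).\tag{10}$$

Let $z\in\mathcal B(r)$ and let $a\in\mathbb R^n$ be a unit vector. The first-order Taylor remainders of $\psi$ and $\phi$ from $(x,y)$ to $(x+sa,y)$ both lie in $[0,s^2/2]$. With (10), this gives $s|\langle\nabla_x(\psi-\phi)(z),a\rangle|\le3s^2/2$. Therefore
$$\|\nabla_x\psi-\nabla_x\phi\|\le2s\quad\text{on }\mathcal B(r).\tag{11}$$

**Step 2: the mixed Hessian of $\psi$ is nearly constant.** Let $H=\nabla^2_{xy}\psi$. For a unit vector $v$, the density $k_y$ of $\xi_y$ satisfies
$$\int|\partial_vk_y|\le\|v\|_1\cdot\frac{2\sqrt d}s\le\frac{2d}s.$$
The function $\psi$ is the convolution in $y$ of $k_y$ with $\mathbb E\phi(x+\xi_x,y)$, and the $xx$-Hessian of the latter has norm at most one. Placing the $y$-derivative on $k_y$ shows that every $xxy$-derivative of $\psi$ along unit vectors is at most $2d/s$ in absolute value. By symmetry, so is every $xyy$-derivative. Thus $H$ is $(3d/s)$-Lipschitz.

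The set $\mathcal B(r)$ has diameter $\sqrt8\,r\le3r$. Proposition 3.3, applied to $\psi$ on $\mathcal B(r)$, gives a $(\Lambda_0,0)$-model at each $z\in\mathcal B(r)$ with matrix $H(z)$.

Let $\Pi$ be the difference between the models at $z$ and at $0$. On $\mathcal B(r)$ we have $|\Pi|\le\frac{\Lambda_0}2(8r^2+2r^2)=5\Lambda_0r^2$. Since $\Pi$ is biaffine,
$$4u^\top(H(z)-H(0))v=\Pi(u,v)-\Pi(-u,v)-\Pi(u,-v)+\Pi(-u,-v).$$
Taking $\|u\|=\|v\|=r$ and writing $B=H(0)$, we obtain
$$\|H(z)-B\|\le b:=5\Lambda_0\quad\text{on }\mathcal B(r).\tag{12}$$

**Step 3: estimation.** For $\|v\|\le1$, define
$$e(v)=\frac{\nabla_x\psi(0,rv)-\nabla_x\psi(0,-rv)}{2r}-Bv.$$
This map is odd, and it is $b$-Lipschitz by (12). In particular, $\|e(v)\|\le b$ and $\mathbb Ee(v_i)=0$. The Poincaré inequality, applied to $\langle a,e(\cdot)\rangle$ for unit vectors $a$, gives
$$\mathbb E\,e(v_i)e(v_i)^\top\preceq(2b^2/m)I.$$
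For $m=1$, this follows directly from $\|e\|\le b$.

Let $V$ and $E$ be the matrices with columns $v_i$ and $e(v_i)$. Since $\mathbb E\,VV^\top=(N/m)I$, the Chernoff bounds show that
$$VV^\top\succeq\frac N{2m}I,\qquad\|E\|^2\le\frac{12Nb^2}m,$$
except with probability at most $me^{-N/(8m)}+n2^{-12N/m}\le p$.

By (11), the matrix with columns $p_i$ equals $BV+E+E'$, where $\|E'\|\le2\sqrt N\,s/r$. Hence $\hat B-B=(E+E')V^\top(VV^\top)^{-1}$, and
$$\|\hat B-B\|\le(\|E\|+\|E'\|)\sqrt{2m/N}\le\sqrt{24}\,b+2\sqrt2\le26\Lambda_0.$$
With (12), this gives $\|H-\hat B\|\le31\Lambda_0$ on $\mathcal B(r)$. Integrating over the rectangle spanned by $u$ and $v$ shows that the mixed difference of $\psi$ is within $31\Lambda_0\|u\|\|v\|$ of $u^\top\hat Bv$. By (10), the mixed differences of $\phi$ and $\psi$ differ by at most $2s^2$. ∎

Property (S) is preserved when we exchange $x$ with $y$ and negate $\phi$. We may therefore take the random directions in the smaller block.

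### A.4 Proof of Theorem 3.4

**Part (b).** Translate so that $0\in Z$. Then $Z\subset\mathcal B(R)$. Apply Lemma A.1 with $r=R$ and $s=\sqrt{\delta/d}$. By (4), every $\ell_{z,\hat B}$ is a $(1+31\Lambda_0,\delta)$-model at $z$.

**Part (a).** Passing to affine hulls, we may assume that $X$ and $Y$ have nonempty interior. John's theorem (see Ball, 1997) gives a point $z^c$ and centered ellipsoids $E_X,E_Y$ with
$$x^c+E_X\subset X\subset x^c+nE_X,\qquad y^c+E_Y\subset Y\subset y^c+mE_Y.$$
Let $\|\cdot\|_{E}$ denote the norm with unit ball $E$. Fix $\theta\in(0,1]$ and define new Euclidean norms
$$\|u\|_*^2=\|u\|^2+(\theta R/d)^2\|u\|_{E_X}^2,\qquad\|v\|_*^2=\|v\|^2+(\theta R/d)^2\|v\|_{E_Y}^2.$$
Put $\|(u,v)\|_*^2=\|u\|_*^2+\|v\|_*^2$, and let $\mathcal B_*(r)$ be the corresponding product of balls. The new norms have three properties:

- Property (S) still holds, because we added convex quadratics to the squared norms.
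- For $z',z''\in Z$, we have $\|z'-z''\|_*^2\le\|z'-z''\|^2+4\theta^2R^2\le9R^2$.
- The set $z^c+\mathcal B_*(\theta R/d)$ lies in $Z$.

Put $z^\circ=(1-\theta)z+\theta z^c$ and $r=\theta^2R/(3d)$. By convexity, $z^\circ+\mathcal B_*(3r)\subset Z$. Apply Lemma A.1 around $z^\circ$, in coordinates that are orthonormal for the new norms, with $s=\theta r/d$. In the same round, query $z^\circ$. Return $\ell=\ell_{z^\circ,\hat B}$.

Let $z'\in Z$, $(u,v)=z'-z^\circ$ and $k=\lceil\log_2(3R/r)\rceil$. Then $2^{-k}(u,v)\in\mathcal B_*(r)$ and $2^ks\le6\theta R/d\le3\theta R$. Lemma 3.2, Lemma A.1 applied to $2^{-k}(u,v)$, and (4) give
$$|\phi(z')-\ell(z')|\le\tfrac{\Lambda_1}2\|(u,v)\|_*^2+18\theta^2R^2,\qquad\Lambda_1:=1+k+31\Lambda_0=O(\log(d/\theta)).$$
Since $\|z-z^\circ\|\le\theta R$, we have $\|(u,v)\|_*^2\le2\|z'-z\|^2+6\theta^2R^2$. So $\ell$ is a $\big(2\Lambda_1,(3\Lambda_1+18)\theta^2R^2\big)$-model at $z$.

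Finally, $3\Lambda_1+18\le Cd/\theta$ for an absolute constant $C\ge1$. Choosing $\theta=\delta/(CdR^2)$ completes the proof. ∎

## B Analysis of Algorithm 1 (BPD)

### B.1 Proof of Lemma 4.1

Fix $t$. Write $w=w_t=(w^x,w^y)$ and $z^+=z_{t+1}$. For a function $\psi$, put $Q_\psi=\psi(w^x,y^+)-\psi(x^+,w^y)$.

The function in line 4 is $\Lambda$-strongly convex-concave with respect to $\|\cdot\|_L$, and $w$ is its saddle point. Hence
$$Q_{\ell_t}+h(w)-h(z^+)\le\tfrac\Lambda2\big(\|z^+-z_t\|_L^2-\|w-z_t\|_L^2-\|z^+-w\|_L^2\big).$$
The model inequality at the points $(w^x,y^+)$ and $(x^+,w^y)$ gives
$$Q_\phi\le Q_{\ell_t}+\tfrac\Lambda2\big(\|w-z_t\|_L^2+\|z^+-z_t\|_L^2\big)+2\delta.$$
Each of these two points differs from $w$ in only one block, so block smoothness gives
$$\langle F(w),w-z^+\rangle\le Q_\phi+\tfrac12\|z^+-w\|_L^2.$$
Adding the three inequalities yields
$$\langle F(w),w-z^+\rangle+h(w)-h(z^+)\le\Lambda\|z^+-z_t\|_L^2-\tfrac{\Lambda-1}2\|z^+-w\|_L^2+2\delta.\tag{13}$$

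Optimality in line 5 and the assumptions on $\mu_f,\mu_g$ give, for every $z\in Z$,
$$\begin{aligned}\langle F(w),z^+-z\rangle+h(z^+)-h(z)\le{}&\Lambda\|z-z_t\|_L^2-\Lambda\|z^+-z_t\|_L^2\\&-\Lambda q\|z-z^+\|_L^2-\tfrac{\nu L_{yy}}2\|y-y^+\|^2.\end{aligned}\tag{14}$$

Since $\phi$ is convex-concave, $Q(w,z)\le\langle F(w),w-z\rangle+h(w)-h(z)$. Add (13) and (14), and use $\Lambda-1\ge\nu$ together with $\|y-y^+\|^2+\|y^+-w^y\|^2\ge\frac12\|y-w^y\|^2$. This gives
$$Q(w_t,z)+\tfrac{\nu L_{yy}}4\|y-w_t^y\|^2\le\Lambda\|z-z_t\|_L^2-\Lambda q\|z-z_{t+1}\|_L^2+2\delta.$$
The left side is convex in $w_t$. Multiply by $q^{t-1}$, sum over $t$, and divide by $\sum_tq^{t-1}=2\Lambda/(\nu\tau)$. Jensen's inequality gives (6). ∎

## C Analysis of Algorithm 2 (ABPD)

### C.1 Proof of Theorem 5.1

The coupling $\phi_k$ has block constants $L_{xx}a_k^2/A_k\le\sigma_k/\nu$ and $A_kL_{yy}$. With respect to the constants $(\sigma_k/\nu,A_kL_{yy})$, the transformed models are $(\Lambda,A_k\delta)$-models. The moduli of $f_k$ and $g_k$ are $\sigma_k$ and $A_k\mu_g=2\nu A_kL_{yy}$.

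Thus Lemma 4.1 applies to $\mathcal L_k=f_k+\phi_k-g_k$. Using $0\le\tau\le1/4$, it gives, for all $z\in Z$,
$$\begin{aligned}\mathcal L_k(\hat x_k,y)-\mathcal L_k(x,\hat y_k)\le{}&\tfrac{\tau\sigma_k}2\|x-x_k\|^2-\tfrac{\pi_k}2\|x-x_{k+1}\|^2-\tfrac{A_k\mu_g}4\|y-y_{k+1}\|^2\\&+\tfrac{A_k\mu_g}{16}\big(\|y-y_k\|^2-2\|y-\hat y_k\|^2\big)+2A_k\delta.\end{aligned}\tag{15}$$
The expression in parentheses is at most $2\|\hat y_k-y_k\|^2$.

Convexity of $f$ and of $\phi(\cdot,\hat y_k)$, together with $\sigma_k\ge a_k\mu_f$, gives
$$\mathcal L_k(\hat x_k,y)\ge A_k\mathcal L(\bar x_{k+1},y)-A_{k-1}f(\bar x_k),$$
$$\mathcal L_k(x,\hat y_k)\le A_{k-1}\big[\mathcal L(\bar x_k,\hat y_k)-f(\bar x_k)\big]+a_k\mathcal L(x,\hat y_k)+\tfrac{\sigma_k-a_k\mu_f}2\|x-x_k\|^2.$$

Define
$$U_k=\max_{y\in Y}\Big\{\mathcal L(\bar x_k,y)+\tfrac{\mu_g}4\|y-y_k\|^2\Big\}.$$
Insert the last two bounds into (15), use $(1+\tau)\sigma_k-a_k\mu_f=\pi_{k-1}$, and maximize over $y$. We obtain
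$$\begin{aligned}A_kU_{k+1}-a_k\mathcal L(x,\hat y_k)\le{}&\Big[A_{k-1}\mathcal L(\bar x_k,\hat y_k)+\tfrac{A_k\mu_g}8\|\hat y_k-y_k\|^2\Big]\\&+\tfrac{\pi_{k-1}}2\|x-x_k\|^2-\tfrac{\pi_k}2\|x-x_{k+1}\|^2+2A_k\delta.\end{aligned}$$
For $k\ge2$ we have $A_k\le2A_{k-1}$, so the bracket is at most $A_{k-1}U_k$. For $k=1$ it is at most $a_1\mu_gD_Y^2/8$. Summing over $k$ gives
$$A_KU_{K+1}-\sum_{k=1}^Ka_k\mathcal L(x,\hat y_k)\le\tfrac{\pi_0}2D_X^2+\tfrac{a_1\mu_g}8D_Y^2+2KA_K\delta.$$
We have $U_{K+1}\ge\max_y\mathcal L(\bar x_{K+1},y)$. By concavity, the sum on the left is at most $A_K\mathcal L(x,\bar y_{K+1})$. Maximizing over $x$ proves the theorem. ∎

### C.2 Proof of Proposition 5.2

**Step-size conditions.** The last condition in (8) is immediate from (9). Since $\sigma_k\ge\pi_k/2$ and $\nu=1/(2\kappa_y)$, the other two follow from
$$2a_k\mu_f\le\pi_k,\qquad L_{xx}a_k^2\le\kappa_y\pi_kA_k.$$
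For $k\ge2$, these follow from $2a_k\le A_k$ and (9). For $k=1$, note that $\pi_0=\bar\mu_f/\Xi_f$. Then $a_1\le\kappa_y/(\kappa_x\Xi_f)$ gives $a_1\mu_f\le\pi_0$ and $L_{xx}a_1\le\kappa_y\pi_0$, which suffice.

**Accuracy.** We have $a_1\bar\mu_gD_Y^2\le\epsilon$. Theorem 5.1 therefore bounds the gap of the regularized problem by $\epsilon/8+\epsilon/32+\epsilon/4<\epsilon/2$. The regularizer takes values in $[0,\epsilon/2]$, so the original gap is at most $\epsilon$.

**Outer iterations.** For $0<A\le4$,
$$\frac{\pi_0/A+\mu_f}{\bar\mu_f}=\frac{1/A+\Xi_f-1}{\Xi_f}\ge\max\Big\{\frac14,\frac1{A\Xi_f}\Big\}.$$
Hence, for $2\le k\le K$, policy (9) gives $A_{k-1}/a_k\le b(A_{k-1})$, where
$$b(A)=1+\sqrt{\kappa_x/\kappa_y}\,\min\{2,\sqrt{A\Xi_f}\}.$$
If $A_{k-1}\in(A/2,A]$, then $a_k>A/(2b(A))$. So at most $1+b(A)$ indices $k$ have $A_{k-1}$ in this interval.

Sum over the values $A=4,2,1,\dots$ that are at least $a_1$. Only $O(\lambda_f)$ of them exceed $1/\Xi_f$, and over the others $\sqrt{A\Xi_f}$ sums to $O(1)$. Therefore
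$$K=O\Big(\log(2/a_1)+\sqrt{\kappa_x/\kappa_y}\,\lambda_f\Big)=O\Big(\lambda_g+\sqrt{\kappa_x/\kappa_y}\,\lambda_f\Big)=O(\mathcal K/\kappa_y).$$

**Inner iterations.** Each outer iteration has $T=\lceil16\Lambda\kappa_y\rceil$ inner iterations, so $KT=O(\Lambda\mathcal K)$. ∎

### C.3 Proof of Theorem 5.3

An inner iteration needs one model of $\phi$ and one further query. The bound above gives $K=O(\Gamma)$, so $R^2/\delta=8K\Gamma=O(\Gamma^2)$. Theorem 3.4 therefore applies with $\Lambda=O(\log(d\Gamma))$.

For (a), build each model with fresh randomness and failure probability $p/(KT)$, and take a union bound. For (b), use linearizations with $\Lambda=2+\chi$. For (c), compute $\hat B$ once by Theorem 3.4(b), after which each model costs one query. For (d), use Proposition 3.3. In each case, Proposition 5.2 gives the stated bound. ∎

## D Proofs of the lower bounds

Multiply $x$ by $\sqrt{\bar\mu_f/\epsilon}$ and $y$ by $\sqrt{\bar\mu_g/\epsilon}$, and divide $\mathcal L$ by $\epsilon$. The target accuracy becomes $1$, and the three smoothness constants become $\kappa_x,\kappa_y,\kappa_{xy}$. The balls have radii $\frac12\sqrt{\Xi_f}$ and $\frac12\sqrt{\Xi_g}$. Let $\varrho\ge\frac12$ be the smaller radius, so that $\lambda=\log(8\varrho^2)$.

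In these variables $f=\frac12(1-1/\Xi_f)\|x\|^2$, and similarly for $g$. Thus on $Z$,
$$\|z\|^2\le\Gamma,\qquad h(z)\ge0,\qquad\tfrac12\|z\|^2-\tfrac14\le h(z)\le\tfrac12\|z\|^2.\tag{16}$$

We use the following spherical cap bound (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of a $k$-dimensional subspace, then for every fixed $z$,
$$\mathbb P\{|\langle e,z\rangle|>\eta\|z\|\}\le2e^{-k\eta^2/2}.\tag{17}$$

### D.1 The bilinear chain

A *frame* is an orthonormal sequence $e_1,\dots,e_M$ in which $e_i$ lies in the $x$-space for odd $i$ and in the $y$-space for even $i$. Write $z_{[i]}=\langle e_i,z\rangle$, and define
$$\phi_0(z)=-\beta cz_{[1]}+\sum_{i=1}^{M-1}q_i(z),\qquad q_i(z)=(-1)^{i+1}\beta z_{[i]}z_{[i+1]}.$$
We call $q_i$ the $i$th *link*. The function $\phi_0$ is biaffine, and its cross constant is at most $2\beta$.

**Lemma D.1.** For every $\beta\ge16$, there are $c>0$ and an even integer $M=\Theta(\beta\lambda)$, with $2\le M\le\beta\Gamma$, such that the following holds for every frame. If $|\phi-\phi_0|\le\frac12$ on $Z$, then every $\bar z\in Z$ with $|\bar z_{[M]}|\le1/(2\sqrt\beta)$ has $\operatorname{Gap}(\bar z)>1$ for the coupling $\phi$.

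*Proof.* Let $F_0$ and $Q_0$ denote $F$ and $Q$ for the coupling $\phi_0$. With the conventions $z_{[0]}=c$ and $z_{[M+1]}=0$,
$$F_0(z)=\beta\sum_{i=1}^M(z_{[i+1]}-z_{[i-1]})e_i.$$
Take the comparison point $z=\sum_{i=1}^Mc\gamma^ie_i$, where $\gamma\in(0,1]$. Then $F_0(z)=-\beta(\gamma^{-1}-\gamma)z-\beta c\gamma^{M+1}e_M$. Since $\phi_0$ is biaffine, $Q_0(\bar z,z)=\langle F_0(z),\bar z-z\rangle+h(\bar z)-h(z)$. Thus
$$Q_0(\bar z,z)=\beta c\gamma^{M+1}(c\gamma^M-\bar z_{[M]})+\Big[h(\bar z)-h(z)-\beta(\gamma^{-1}-\gamma)\langle z,\bar z-z\rangle\Big].\tag{18}$$
We choose the parameters so that $z\in Z$, $\ c\gamma^{M+1}\ge2/\sqrt\beta$, and the bracket is at least $-\frac14$.

*Case 1: $\varrho<4$.* Take $\gamma=1$, $c=2/\sqrt\beta$ and $M=2\lfloor\beta/16\rfloor$. Then $\|x\|^2=\|y\|^2=c^2M/2\le\frac14$, so $z\in Z$. By (16), the bracket is at least $-h(z)\ge-\frac14$.

*Case 2: $\varrho\ge4$.* Let $\gamma^{-1}-\gamma=1/\beta$, which implies $\gamma\ge e^{-1/(2\beta)}$. Take $c=\varrho/\sqrt\beta$, and let $M$ be the largest even integer with $M+1\le\beta\log\varrho$. Then
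$$\|z\|^2\le\frac{c^2\gamma^2}{1-\gamma^2}=c^2\beta\gamma\le\varrho^2,\qquad c\gamma^{M+1}\ge\sqrt{\varrho/\beta}\ge2/\sqrt\beta.$$
By (16), the bracket is at least $\frac12\|\bar z-z\|^2-\frac14$.

In both cases, (18) gives $Q_0(\bar z,z)\ge3-\frac14$. Replacing $\phi_0$ by $\phi$ changes this value by at most $1$. ∎

### D.2 A link that vanishes near the origin

**Lemma D.2.** For every integer $N\ge1$, there is a $C^1$ and piecewise $C^2$ function $\omega:\mathbb R^2\to\mathbb R$ such that:

1. $\omega$ and $\nabla\omega$ vanish on $[-4^{-N},4^{-N}]^2$;
2. $0\le\omega_{ss}\le3/N$, $\ 0\le-\omega_{tt}\le3/N$ and $\ 0\le\omega_{st}\le1$;
3. $|\omega(s,t)-st|\le2^{-N}(1+|s|+|t|)$.

*Proof.* Let $b$ be the odd function with $b'(s)=\min\{1,\max\{0,2-|s|\}\}$. Then $b(s)=s$ on $[-1,1]$ and $|b|\le\frac32$. Also, $|b''|$ is the indicator of $1<|s|<2$.

Let $J$ satisfy $J''=|b''|$ and $J(0)=J'(0)=0$. Then $J=0$ on $[-1,1]$ and $0\le J(s)\le|s|$. Put
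$$\omega^1(s,t)=st-b(s)b(t)+\tfrac32\big(J(s)-J(t)\big).$$
This function vanishes on $[-1,1]^2$, and $|\omega^1-st|\le\frac94+\frac32(|s|+|t|)$. Its second derivatives satisfy
$$\omega^1_{ss}=\tfrac32|b''(s)|-b''(s)b(t)\in[0,3|b''(s)|],\qquad-\omega^1_{tt}\in[0,3|b''(t)|],$$
$$\omega^1_{st}=1-b'(s)b'(t)\in[0,1].$$

Now average over $N$ scales:
$$\omega(s,t)=\frac1N\sum_{j=N+1}^{2N}4^{-j}\omega^1(2^js,2^jt).$$
Properties 1 and 3 hold for each rescaled function, and hence for the average. The same is true of the bound on $\omega_{st}$. The sets $\{2^{-j}<|s|<2^{1-j}\}$ are disjoint, so at most one term contributes to $\omega_{ss}$ at any point. The same holds for $\omega_{tt}$. This proves property 2. ∎

### D.3 Proof of Theorem 6.1

**The instance.** Set
$$N=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad\alpha=(\kappa_x/\kappa_y)^{1/4},\qquad\beta=\min\Big\{\frac{\kappa_{xy}}2,\frac{N\sqrt{\kappa_x\kappa_y}}6\Big\},\qquad\vartheta=\frac{4^{-N}}\alpha.$$
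For large $C$ we have $\beta\ge16$. Take $c$ and $M$ from Lemma D.1.

Of the two numbers $z_{[i]},z_{[i+1]}$, let $s_i$ be the one with odd index and $t_i$ the one with even index. Define
$$\tilde q_i(z)=\beta\,\omega\big((-1)^{i+1}\alpha s_i,\ t_i/\alpha\big),\qquad\phi^{(t)}(z)=-\beta cz_{[1]}+\sum_{i<t}\tilde q_i(z),\qquad\phi=\phi^{(M)}.$$

By Lemma D.2, $\phi$ is convex-concave. In frame coordinates its $xx$- and $yy$-Hessians are diagonal, and each coordinate occurs in at most two links. Its three constants are therefore at most
$$6\beta\alpha^2/N\le\kappa_x,\qquad6\beta/(\alpha^2N)\le\kappa_y,\qquad2\beta\le\kappa_{xy}.$$
Moreover, $\tilde q_i$ and $\nabla\tilde q_i$ vanish wherever $|z_{[i]}|,|z_{[i+1]}|\le\vartheta$.

We have $1\le\alpha\le\sqrt\Gamma$, $\ \beta\le N\Gamma$ and $M\le N\Gamma^2$. Hence, when $n\ge\Gamma^C$ with $C$ large,
$$|\phi-\phi_0|\le3N^2\Gamma^42^{-N}\le\tfrac12\ \text{ on }Z,\qquad M\le\frac n2,\qquad\frac{n^{-1/5}}{\sqrt\Gamma}\le\vartheta\le\frac1{2\sqrt\beta}.$$

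**Each round reveals at most one frame vector.** Draw the frame uniformly at random. Consider a method of width $W\le e^{\sqrt n}$ with at most $M-1$ rounds, and fix its random seed. Regard its output as a query in round $M$.

Define a simulated run in which round $t$ is answered using $\phi^{(t)}$. This function depends only on $e_1,\dots,e_t$. So the simulated queries of round $t$ depend only on $e_1,\dots,e_{t-1}$. Conditionally on these vectors, each $e_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

Let $\mathcal E$ be the event that $|z_{[j]}|\le\vartheta$ for every $t\le M$, every simulated query $z$ of round $t$, and every $j\ge t$. By (16), (17) and a union bound,
$$\mathbb P(\mathcal E^c)\le2M^2W\exp\big(-n^{3/5}/(4\Gamma^2)\big)\le\tfrac14.$$

On $\mathcal E$, the functions $\phi$ and $\phi^{(t)}$ have the same values and gradients at the simulated queries of round $t$. By induction on $t$, the true run equals the simulated run. Its output satisfies $|\bar z_{[M]}|\le\vartheta$, so its gap exceeds $1$ by Lemma D.1.

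Averaging over the seed shows that, for some fixed frame, the method succeeds with probability at most $1/4$. Thus at least $M=\Theta(\beta\lambda)$ rounds are needed. ∎

### D.4 Proof of Theorem 6.2

We use the following extension theorem (Wells, 1973; see also Azagra et al., 2018). Let $S\subset\mathbb R^d$ be finite. Suppose that $a:S\to\mathbb R$ and $G:S\to\mathbb R^d$ satisfy, for all $z,z'\in S$,
$$a(z')\le a(z)+\tfrac12\langle G(z)+G(z'),z'-z\rangle+\tfrac L4\|z-z'\|^2-\tfrac1{4L}\|G(z)-G(z')\|^2.$$
Then some function on $\mathbb R^d$ with $L$-Lipschitz gradient has values $a$ and gradients $G$ on $S$.

A quadratic $q$ satisfies $q(z')-q(z)=\frac12\langle\nabla q(z)+\nabla q(z'),z'-z\rangle$. The theorem therefore has the following consequence.

**(E)** If $q$ is quadratic and $\nabla q$ is $L$-Lipschitz on the finite set $S$, then some function with $L$-Lipschitz gradient on $\mathbb R^d$ has the same values and gradients as $q$ on $S$.

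**The adversary.** Set $\beta=\kappa_{xy}/3\ge16$, and take $c$ and $M$ from Lemma D.1. Put
$$\zeta=\frac1{2\Gamma},\qquad\eta=\frac{\zeta}{2\beta M}.$$
Consider a deterministic method of width $W$ with at most $M-1$ rounds, and regard its output as a query in round $M$. Let $S_t$ consist of the origin and all queries of rounds $1,\dots,t$. After seeing the queries of round $t$, the adversary takes three steps.

1. It chooses a unit vector $e_t$ in the appropriate block, orthogonal to the earlier ones, such that
$$|\langle e_t,z-z'\rangle|\le\eta\|z-z'\|\qquad\text{for all }z,z'\in S_t.$$
By (17), such a vector exists if $2M^2W^2e^{-(n-M)\eta^2/2}<1$. This follows from the hypothesis on $n$, because $M\le\beta\Gamma$ and $1/\eta\le4\beta^2\Gamma^2$.

2. If $t\ge2$, the link $q_{t-1}$ is now defined. Both $e_{t-1}$ and $e_t$ satisfy the displayed inequality on $S_{t-1}$. Hence $\nabla q_{t-1}$ is Lipschitz on $S_{t-1}$ with constant $2\beta\eta=\zeta/M$. Using (E), the adversary fixes a function $\psi_{t-1}$ with $(\zeta/M)$-Lipschitz gradient such that $q_{t-1}-\psi_{t-1}$ and its gradient vanish on $S_{t-1}$.

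3. It answers the round using
$$\phi^{(t)}(z)=-\beta cz_{[1]}+\sum_{i<t}(q_i-\psi_i)(z)+\tfrac\zeta2\big(\|x\|^2-\|y\|^2\big).$$

**Consistency.** Let $\phi=\phi^{(M)}$. For $i\ge t$, the function $q_i-\psi_i$ and its gradient vanish on $S_i\supset S_t$. So every answer agrees with the single function $\phi$.

**Admissibility.** The sum $\psi=\sum_i\psi_i$ has a $\zeta$-Lipschitz gradient, and
$$\phi=\phi_0-\psi+\tfrac\zeta2\big(\|x\|^2-\|y\|^2\big).$$
Thus $\phi$ is convex-concave. Its block constants are at most $2\zeta\le1\le\kappa_y\le\kappa_x$, and its cross constant is at most $2\beta+\zeta\le\kappa_{xy}$.

**Failure of the method.** The origin lies in every $S_i$, so $\psi(0)=0$ and $\nabla\psi(0)=0$. Hence $|\phi-\phi_0|\le\zeta\|z\|^2\le\frac12$ on $Z$. The output $\bar z$ and the origin both lie in $S_M$, so
$$|\bar z_{[M]}|\le\eta\sqrt\Gamma\le\frac1{2\sqrt\beta}.$$
By Lemma D.1, $\operatorname{Gap}(\bar z)>1$. Thus at least $M=\Theta(\lambda\kappa_{xy})$ rounds are needed. ∎
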